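\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sum-of-Squares Lower Bounds for Every Measurement Design:\\ Restricted Isometry, Erasures and Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for phase retrieval and compressed sensing rest on properties that random measurement vectors have, but that are difficult to check. Hardness results for worst-case or random matrices leave room for a design that is built to be checkable. We rule this out for the low-degree sum-of-squares hierarchy, applied to the natural polynomial encodings of these properties. First, let an $N\times M$ matrix be a restricted isometry on $k$-sparse vectors, with ratio $\kappa$ between its upper and lower bounds. If either bound has a certificate of degree $D$, then $N\geq \frac{k}{\kappa D}\min\{k,M/k\}^{c/D^2}$. Second, for any fixed degree and redundancy, and in large enough dimension, no frame has a certificate of dimension-free stability for phase retrieval, or of dimension-free robustness to a constant fraction of erasures. The same holds for constant distortion of subspaces of $\ell_1^N$ of proportional dimension. These results hold for every matrix and use no complexity assumption. They follow from a lifting theorem: a large, well-conditioned covariance matrix that is entrywise close to the identity is, approximately and up to scale, the covariance of a high-degree pseudo-distribution on sparse vectors.
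\end{abstract}

\section{Introduction}

Let $\F$ be $\R$ or $\mathbb{C}$. Phase retrieval asks for a signal $x\in\F^M$, up to a unimodular factor, given the intensities
\[
|\langle x,\varphi_i\rangle|^2,\qquad i=1,\dots,N,
\]
where $\Phi=\{\varphi_i\}_{i=1}^N\subseteq\F^M$ is a known measurement system. We write $\Phi^*x=(\langle x,\varphi_i\rangle)_i$. Random systems allow stable recovery of all signals with $N=\mathcal{O}(M)$~\cite{CL,EM}. For $k$-sparse signals, Bandeira and Mixon~\cite{BM} used polarization~\cite{ABFM} to obtain efficient and stable recovery with $N=\mathcal{O}(k\log M)$. Iwen, Viswanathan and Wang~\cite{IVW} later reached $N=\mathcal{O}(k\log\frac Mk)$.

The design in~\cite{BM} draws random vectors in order to secure two properties. One is projective uniformity, which says that most intensities of any signal of interest have the typical size. The other is an erasure robust form of the Restricted Isometry Property (RIP). That paper closes by pointing to two difficulties: building such a system deterministically, and checking that a given system is good. A designer who is free to choose $\Phi$ needs only one system that can be checked. This suggests the following question.

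\begin{problem}[The Certifiable Design problem]
Is there any measurement system of near-optimal size whose restricted isometry, erasure robustness or phase retrieval stability can be certified by a low-degree sum-of-squares proof?
\end{problem}

The sum-of-squares (SoS) hierarchy~\cite{Lasserre,Parrilo} is a natural setting for the question. It contains the usual semidefinite relaxations, and it formalizes arguments made of eigenvalue bounds and the Cauchy--Schwarz inequality~\cite{BS}. The coefficients of a certificate may depend on $\Phi$ in any way.

Known hardness results do not settle the problem. Certifying RIP is NP-hard in the worst case~\cite{BDMS,Weed}. For random matrices with $N\ll k^2$, there is evidence of hardness from planted subgraph problems~\cite{WBP} and from low-degree polynomials~\cite{DKWB}. There are also strong SoS lower bounds for related random models~\cite{GJJPR,PR}. Designed matrices, however, can be easier to analyze than random ones. Explicit restricted isometries pass $k=\sqrt N$~\cite{BDFKK}, and K\"ummerle and Mixon~\cite{KM} recently reached $k=N^{2/3-o(1)}$. Likewise, explicit subspaces of $\ell_1^N$~\cite{Indyk,GLR} come within subpolynomial factors of Kashin's random ones~\cite{Kashin}. To our knowledge, limitations valid for \emph{all} matrices have been shown only for coherence arguments~\cite{BFMW} and for basic convex relaxations~\cite{JN}. These stop at $k=\mathcal{O}(\sqrt N)$, a threshold that the explicit constructions have already crossed.

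This paper gives a negative answer, for the encodings fixed in Section~\ref{sec:sos}. Suppose that $\Phi^*$ is a restricted isometry on $k$-sparse vectors, with ratio $\kappa$ between its two bounds. Theorem~\ref{thm:rip} shows that a degree-$D$ certificate for either bound forces
\[
N\ \geq\ \frac{k}{\kappa D}\,\min\Big\{k,\frac Mk\Big\}^{c/D^2}.
\]
So when $k$ and $M/k$ are both polynomial in $M$, the logarithmic oversampling of random designs must be replaced by a power. Theorem~\ref{thm:erasure} and Corollary~\ref{cor:pr} treat arbitrary signals. At any fixed degree, no family of frames with $N=\mathcal{O}(M)$ has certificates of dimension-free erasure robustness or phase retrieval stability, and no family of subspaces has certificates for Kashin's theorem.

Both results come from one lifting theorem, Theorem~\ref{thm:lift}. The idea of extending a deterministic degree-$2$ solution to higher degree is due to Mohanty, Raghavendra and Xu~\cite{MRX} and to Kunisky and Bandeira~\cite{KB}, who reached degree $4$ on the hypercube. The closest earlier work is that of Kunisky~\cite{Kunisky}. He reaches higher degree on the hypercube by a sum over forests, under incoherence conditions suited to matrices of high rank. Our functional can also be expanded over forests. What is new is the use of Poisson marginals. They are sparse, and they reduce positivity to an identity between generating functions. The only hypotheses needed are then a bound on the spectrum and a bound on the entries, and these are weak enough to be extracted from an arbitrary design.

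\section{The Sum-of-Squares Certification Procedure}\label{sec:sos}

To certify a property, one describes its counterexamples by a polynomial system and refutes that system. A complex unknown is treated as a pair of real unknowns.

\begin{definition}[Refutation]
A \emph{degree-$D$ refutation} of the system $\{f_i=0,\ g_j\geq0\}$ is a polynomial identity
\[
-1=\sigma_0+\sum_j\sigma_jg_j+\sum_ih_if_i,
\]
where the $\sigma_j$ are sums of squares and each summand has degree at most $D$. We always take $D\geq2$.
\end{definition}

\noindent\textbf{Restricted isometry.} The $k$-sparse unit vectors $x\in\F^M$ are described by
\begin{equation}\label{eq:sparse}
\|x\|^2=1,\qquad w_a^2=w_a,\qquad w_ax_a=x_a,\qquad \sum_{a=1}^Mw_a\leq k.
\end{equation}
A certificate for the lower bound $\alpha$ is a refutation of \eqref{eq:sparse} together with $\|\Phi^*x\|^2\leq\alpha\|x\|^2$. A certificate for the upper bound $\beta$ is a refutation of \eqref{eq:sparse} together with $\|\Phi^*x\|^2\geq\beta\|x\|^2$.

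\medskip
\noindent\textbf{Erasures.} Let $B_\Phi=\frac1M\sum_i\|\varphi_i\|^2$, the average of $\|\Phi^*x\|^2$ over unit vectors. A signal that is almost lost after $\varepsilon N$ erasures is described by
\begin{equation}\label{eq:erase}
\|x\|^2=1,\quad w_i^2=w_i,\quad \sum_{i=1}^Nw_i\leq\varepsilon N,\quad
\sum_{i=1}^N(1-w_i)|\langle x,\varphi_i\rangle|^2\leq\varepsilon B_\Phi\|x\|^2 .
\end{equation}
Infeasibility of \eqref{eq:erase} is numerical erasure robustness~\cite{FM}. It is also an averaged form of projective uniformity. Indeed, suppose the $\varphi_i$ have unit norm and every unit signal has a constant fraction of its intensities above $c/M$. Then \eqref{eq:erase} is infeasible for a constant $\varepsilon$.

\medskip
\noindent\textbf{Phase retrieval.} Two orthonormal signals with almost the same intensities are described by
\begin{equation}\label{eq:pr}
\begin{gathered}
\|x\|^2=\|x'\|^2=1,\qquad\langle x,x'\rangle=0,\\
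-t_i\leq|\langle x,\varphi_i\rangle|^2-|\langle x',\varphi_i\rangle|^2\leq t_i,\qquad\sum_it_i\leq\varepsilon B_\Phi.
\end{gathered}
\end{equation}

\noindent\textbf{Euclidean sections.} A vector of small $\ell_1$ norm in a subspace $X\subseteq\R^N$ is described by
\begin{equation}\label{eq:kashin}
x\in X,\qquad\|x\|^2=1,\qquad -t_i\leq x_i\leq t_i,\qquad\sum_it_i\leq\varepsilon\sqrt N .
\end{equation}

We exclude refutations by exhibiting a linear functional that behaves like the expectation over a random counterexample. The next lemma spares us from normalizing $x$.

\begin{lemma}\label{lem:dual}
Consider a system in $(x,w)$ made of the equation $\|x\|^2=1$, equations $f_i=0$ homogeneous in $x$, and inequalities $g_j\geq0$ homogeneous of degree $0$ or $2$ in $x$. Let $x(\xi),w(\xi)$ be polynomial maps of degree at most $\ell$ that satisfy all $f_i=0$ for every $\xi\in\{0,\pm1\}^n$. Suppose that $\pE$ is a linear functional on functions of $\xi$ with $\pE1=1$, and that for some $c>0$ and all $q$ of degree at most $3\ell D$,
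\[
\pE q^2\geq0,\qquad\pE[g_jq^2]\geq0,\qquad\pE[\|x\|^2q^2]\geq c\,\pE q^2.
\]
Then the system has no degree-$D$ refutation.
\end{lemma}

\begin{proof}
In a refutation, replace $x$ by $x/\varrho$ and multiply by $\varrho^{2D+2}$. Average the resulting polynomial identity over $\varrho=\pm\|x\|$. The multiple of $\|x\|^2-1$ disappears. Each square takes the form $(q_1+\varrho q_2)^2$, and its average is $q_1^2+\|x\|^2q_2^2$. This is a sum of squares of polynomials of degree at most $2D+1$. Substituting $x(\xi),w(\xi)$ and applying $\pE$ gives $-\pE\|x\|^{2D+2}\geq0$. But the last hypothesis gives $\pE\|x\|^{2D+2}\geq c^{D+1}$ by induction.
\end{proof}

\section{Sparse Pseudo-Signal Construction}\label{sec:construction}

We now build a functional that imitates a random sparse vector with a prescribed covariance. Fix $D\geq2$ and $0<\lambda\leq D^{-C_0}$, where $C_0$ is a large absolute constant. Put
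\[
r=300D,\qquad d=8rD,\qquad\mu=\lambda^{40d}.
\]
The choice of $C_0$ makes $d^4\lambda$ smaller than any absolute constant that we need.

\begin{definition}[Admissible covariance]
A real symmetric $n\times n$ matrix $\Sigma=I+E$ is \emph{$(D,\lambda)$-admissible} if
\[
\lambda I\preceq\Sigma\preceq\lambda^{-1}I,\qquad\max_{a,b}|E_{ab}|\leq\mu,\qquad n\geq1/\mu.
\]
\end{definition}

In this section and the next, products, exponentials and logarithms of vectors are coordinatewise. For a vector $p$ of $n$ formal variables, let
\[
m=\Sigma p,\qquad\theta(p)=\log(\one+m)-Ep,\qquad f(p)=\one^\top p-\tfrac12p^\top E\Sigma p,
\]
and, for another vector $z$ of $n$ variables, let
\[
e_p(z)=\exp\big(\theta(p)^\top z-\lambda f(p)\big)=\sum_{i\geq0}\langle p^{\otimes i},H_i(z)\rangle .
\]
Here $H_i(z)$ is a symmetric tensor of polynomials. Since $\theta(p)=p+\mathcal{O}(p^2)$, its leading term is $z^{\otimes i}/i!$. Every polynomial $q(z)$ therefore has a unique expansion
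\begin{equation}\label{eq:expansion}
q=\sum_{i\leq\deg q}\langle q_i,H_i\rangle
\end{equation}
with symmetric tensors $q_i$. The \emph{Poisson functional} of $\Sigma$ is $\LL q=q_0$. Equivalently, $\LL e_p=1$. When $E=0$, it is the expectation over independent Poisson variables of mean $\lambda$.

To turn the counts $z_a$ into bits, we use the Chebyshev polynomial $T_r$. Let
\[
\psi(u)=\lambda^2+(1-2\lambda^2)\,\frac{1-T_r\big(1-(1-\cos\frac\pi r)u\big)}2 .
\]
Then $\psi(0)=\lambda^2$ and $\psi(1)=1-\lambda^2$. Since $2/(1-\cos\frac\pi r)\geq4r^2/\pi^2\geq14d$, we also have
\begin{equation}\label{eq:psi}
\lambda^2\leq\psi(u)\leq1-\lambda^2\qquad\text{for }0\leq u\leq14d .
\end{equation}

\medskip
\noindent\textbf{Pseudo-Signal Design} (for an admissible $n\times n$ matrix $\Sigma=I+E$)
\begin{itemize}
\item Let $J=2^{-1/2}[\,I\ \ {-I}\,]\in\R^{n\times2n}$. The matrix $I+J^\top EJ$ is again admissible. Let $\LL$ be its Poisson functional, in the variables $z\in\R^{2n}$.
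\item Introduce bits $b\in\{0,1\}^{2n}$. Write a polynomial $q(z,b)$ in the form that is multilinear in $b$, and set $\hE q=\LL[q(z,\psi(z))]$. This imitates independent coins with biases $\psi(z_a)$.
\item Put $\xi=\sqrt2\,Jb\in\{0,\pm1\}^n$, and let $\pE$ be the restriction of $\hE$ to functions of $\xi$.
\end{itemize}

\section{Positivity and Non-Certifiability Guarantees}

\subsection{Guarantees for the Poisson functional}

In this subsection $\LL$ is the Poisson functional of an admissible $n\times n$ matrix $\Sigma$. Fix a set $S$ of at most $d$ indices. Let $t$ be a vector with formal variables on $S$ and zeros elsewhere. Let $p'$ be a second copy of $p$, and put $m'=\Sigma p'$. We study the generating function
\[
\GG=\LL\Big[e_p\,e_{p'}\prod_{a\in S}(1+t_a)^{z_a}\Big].
\]

We first need a norm. A formal series in $(p,p',t)$ can be written uniquely as
\[
K=\sum_{i,j,\alpha}t^\alpha\langle p^{\otimes i},K^{ij\alpha}\,p'^{\otimes j}\rangle,
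\]
where $K^{ij\alpha}$ maps symmetric $j$-tensors to symmetric $i$-tensors. If $K=(K_{ab})$ is a matrix of series, let $K^{ij\alpha}$ be the block matrix $(K_{ab}^{ij\alpha})$. Using Euclidean operator norms, define
\[
\|K\|=\sum_{i,j,\alpha}\lambda^{4(i+j+|\alpha|)}\|K^{ij\alpha}\|.
\]
On constant matrices this is the operator norm. It satisfies $\|KK'\|\leq\|K\|\|K'\|$. Indeed, each coefficient of $KK'$ is a sum of products of block matrices $(K_{ab}^{ij\alpha}\otimes I)$ and $(I\otimes K_{bc}'^{\,i'j'\alpha'})$, compressed to symmetric tensors.

Transposing a matrix of series can change its norm. The norms of a column $v$ and of the row $v^\top$ are versions of the column and row norms of operator space theory~\cite{Pisier}. From the definition,
\begin{equation}\label{eq:basic}
\|p^\top\|=\|p'\|=\lambda^4,\qquad\|m^\top\|,\|m'\|\leq\lambda^3,\qquad\|\diag v\|\leq\min\{\|v\|,\|v^\top\|\}.
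\end{equation}
For a column $s$ of $n$ series, let $\|s\|_\circ$ be the infimum of $\sum_l\|u_l^\top\|\|v_l\|$ over finite decompositions $s=\sum_lu_lv_l$ into coordinatewise products. Then
\begin{equation}\label{eq:circ}
\|s\|,\|s^\top\|\leq\|s\|_\circ,\qquad\|sv\|_\circ\leq\|s\|_\circ\|\diag v\|,\qquad
\|s^\top Es'\|\leq\mu\|s\|_\circ\|s'\|_\circ .
\end{equation}
The first two statements follow from \eqref{eq:basic} and submultiplicativity. The third is where the entries of $E$ enter. It follows from
\[
(uv)^\top E(u'v')=(u\otimes u')^\top\,\diag\big((E_{ab})_{a,b}\big)\,(v\otimes v'),
\]
in which the diagonal matrix has size $n^2$ and norm at most $\mu$. Here $v\otimes v'=(v\otimes I)v'$ has norm at most $\|v\|\|v'\|$, and the same argument applies to the row $(u\otimes u')^\top$.

\begin{lemma}[Product formula]\label{lem:product}
We have $\|\GG-\GG_0\|\leq\mu$, where
\[
\GG_0=\exp\Big(\lambda p^\top\Sigma p'+\lambda\sum_{a\in S}t_a(1+m_a)(1+m'_a)\Big).
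\]
Moreover, when $S=\emptyset$ we have $e_pe_{p'}=\GG\,e_{p+p'+s}$ for a series $s$ with $\|s\|_\circ\leq2\lambda^3$.
\end{lemma}

\begin{proof}
We look for $s$, with no constant term, such that
\begin{equation}\label{eq:addition}
\theta(p+p'+s)=\theta(p)+\theta(p')+\log(\one+t).
\end{equation}
Put $y=Es$ and $\gamma=mm'+t(\one+m)(\one+m')$. After exponentiation, \eqref{eq:addition} reads $\one+m+m'+s+y=(\one+m+m'+\gamma)e^y$. With $\chi_j(y)=\sum_{i\geq0}y^i/(i+j)!$, this is
\begin{equation}\label{eq:fixed}
s=\gamma\,\chi_0(y)+(m+m')\,y\,\chi_1(y)+y^2\chi_2(y).
\end{equation}
Iterating the right-hand side from $s=0$ fixes one more degree at each step. The iterates therefore converge coefficientwise to a solution.

We have $\|t\|_\circ\leq d\lambda^4$ and $\|mm'\|_\circ\leq\lambda^6$, so $\|\gamma\|_\circ\leq\lambda^3$. Suppose $\|s\|,\|s^\top\|\leq2\lambda^3$. Since $\|E\|\leq1/\lambda$, we get $\|y\|,\|y^\top\|\leq2\lambda^2$. Hence
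\[
\|(m+m')y\|_\circ\leq\|m^\top\|\|y\|+\|y^\top\|\|m'\|\leq4\lambda^5,\qquad\|y^2\|_\circ\leq4\lambda^4 .
\]
The right-hand side of \eqref{eq:fixed} then has $\|\cdot\|_\circ$ at most $e^{2\lambda^2}(\lambda^3+4\lambda^5+4\lambda^4)\leq2\lambda^3$. So all the iterates, and also their limit, satisfy $\|s\|,\|s^\top\|\leq2\lambda^3$. One more application of \eqref{eq:fixed} gives $\|s\|_\circ\leq2\lambda^3$.

By \eqref{eq:addition} and $\LL e_{p+p'+s}=1$, the expression inside $\GG$ equals $\GG\,e_{p+p'+s}$, and
\begin{align*}
\lambda^{-1}\log\GG&=f(p+p'+s)-f(p)-f(p')\\
&=\one^\top s-p^\top E\Sigma p'-y^\top(m+m')-\tfrac12y^\top(s+y).
\end{align*}
Substitute \eqref{eq:fixed} into $\one^\top s$, and use $m^\top m'-p^\top E\Sigma p'=p^\top\Sigma p'$. The terms $y^\top(m+m')$ and $\frac12y^\top y$ cancel, which leaves
\[
\lambda^{-1}\log\GG=\lambda^{-1}\log\GG_0+s^\top Es',\qquad
s'=\gamma\chi_1(y)+(m+m')y\chi_2(y)+y^2\chi_3(y)-\tfrac12s .
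\]
The estimates above give $\|s'\|_\circ\leq1$, so $\|s^\top Es'\|\leq\mu$ by \eqref{eq:circ}. Both logarithms have norm at most $1$. Therefore $\|\GG-\GG_0\|\leq e\lambda\mu\leq\mu$.
\end{proof}

The lemma implies that $\LL$, even when weighted by a square, treats a few counts as bounded nonnegative integers and treats long sums as constants.

\begin{proposition}\label{prop:poisson}
There is a norm $|\cdot|$ on polynomials of degree at most $d$ such that the following hold for all such polynomials $q,q'$.
\begin{enumerate}
\item[(a)] Let $g$ have degree at most $d$ and involve at most $d$ variables. Suppose $0\leq g_-\leq g\leq g_+\leq1$ whenever these variables lie in $\{0,\dots,14d\}$, for constants $g_\pm$. Then
\[
(g_--\lambda^d)|q|^2\leq\LL[gq^2]\leq(g_++\lambda^d)|q|^2.
\]
\item[(b)] The bound $|\LL[(F-\bar F)qq']|\leq B\lambda^dn\,|q||q'|$ holds in each of two cases:
\begin{itemize}
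\item $F=\sum_a\phi(z_a)$ and $\bar F=n\,\mathbb{E}\phi(\mathrm{Poisson}(\lambda))$, where $\deg\phi\leq d$ and $|\phi|\leq B$ on $\{0,\dots,d\}$;
\item $F=(z-\lambda\one)^\top W(z-\lambda\one)$ and $\bar F=\lambda\tr(W\Sigma)$, where $W$ is symmetric and $\|W\|\leq B$.
\end{itemize}
\end{enumerate}
\end{proposition}

\begin{proof}
For a scalar series $K$ in $(p,p')$, put $K[q,q']=\sum_{i,j}\langle q_i,K^{ij}q'_j\rangle$, in the notation of \eqref{eq:expansion}. If $K=\LL[Fe_pe_{p'}]$, then $K[q,q']=\LL[Fqq']$. Define
\[
|q|^2=e^{\lambda p^\top\Sigma p'}[q,q]=\sum_{i\leq d}\frac{\lambda^i}{i!}\langle q_i,\Sigma^{\otimes i}q_i\rangle\geq\lambda^{3d}\max_i\|q_i\|^2 .
\]
It follows that
\begin{equation}\label{eq:convert}
|K[q,q']|\leq\lambda^{-11d}\|K\|\,|q||q'|.
\end{equation}

(a) Let $S$ index the variables of $g$. Put $\tilde m=\Sigma_{SS}^{-1/2}m_S$ and $\tilde m'=\Sigma_{SS}^{-1/2}m'_S$. Let $\GG_1$ be $\GG_0$ with $m_a,m'_a$ replaced by $\tilde m_a,\tilde m'_a$ in the sum over $S$. Since $\|\Sigma_{SS}-I\|\leq d\mu$, each replacement has norm at most $d\mu\lambda^3$. Hence $\|\GG-\GG_1\|\leq2\mu$.

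The Schur complement $\Sigma'=\Sigma-\Sigma_{\cdot S}\Sigma_{SS}^{-1}\Sigma_{S\cdot}$ is positive semidefinite, and $p^\top\Sigma p'=p^\top\Sigma'p'+\tilde m^\top\tilde m'$. Summing exponential series gives $\GG_1=\sum_{j\in\mathbb{Z}_{\geq0}^S}P_j\prod_a(1+t_a)^{j_a}$, where
\[
P_j=e^{\lambda p^\top\Sigma'p'}\prod_{a\in S}e^{-\lambda(1+\tilde m_a+\tilde m'_a)}\,\frac{[\lambda(1+\tilde m_a)(1+\tilde m'_a)]^{j_a}}{j_a!}.
\]
Each $P_j$ is a sum of series of the form $h(p)h(p')$, so $P_j[q,q]\geq0$. Setting $t=0$ gives $\sum_jP_j[q,q]=|q|^2$. Also $\|P_j\|\leq2(2\lambda)^{|j|}/j!$, which justifies the summations.

Newton's formula gives $g=\sum_{|\alpha|\leq d}c_\alpha\binom z\alpha$ with $|c_\alpha|\leq2^{|\alpha|}$. In particular $|g(j)|\leq3^{|j|}$ for all $j$. Compare the coefficients of $t^\alpha$ in $\GG$ and $\GG_1$, and use \eqref{eq:convert}:
\[
\Big|\LL[gq^2]-\sum_jg(j)P_j[q,q]\Big|\leq2^d\lambda^{-4d}\cdot2\mu\cdot\lambda^{-11d}|q|^2\leq\lambda^{2d}|q|^2 .
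\]
The terms with $|j|\leq14d$ have $g_-\leq g(j)\leq g_+$. For the others, \eqref{eq:convert} gives
\[
\sum_{|j|>14d}(3^{|j|}+1)P_j[q,q]\leq4\lambda^{-11d}\lambda^{14d}e^{6d}|q|^2\leq\lambda^{2d}|q|^2 .
\]
This proves (a).

(b) Consider the first case. Newton's formula gives
\[
F-\bar F=\sum_{l\leq d}c_l\sum_a\Big[\binom{z_a}l-\frac{\lambda^l}{l!}\Big],\qquad|c_l|\leq2^lB .
\]
By Lemma~\ref{lem:product} with $S=\{a\}$, the series $\LL[(\binom{z_a}l-\frac{\lambda^l}{l!})e_pe_{p'}]$ is within $2\mu\lambda^{-4d}$ of
\[
\frac{\lambda^l}{l!}\,e^{\lambda p^\top\Sigma p'}\big[(1+m_a)^l(1+m'_a)^l-1\big].
\]
After summing over $a$, each monomial of the bracket has the form $m^\top\diag(v)\one$ or $\one^\top\diag(v)m'$. As $\|\one\|=\sqrt n$, the summed bracket has norm at most $\sqrt n\,((1+\lambda^3)^{2l}-1)\leq\sqrt n$. Thus
\[
\|\LL[(F-\bar F)e_pe_{p'}]\|\leq2^{d+1}B\,(2\sqrt n+2n\mu\lambda^{-4d}).
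\]
Now use \eqref{eq:convert} and $\sqrt n\leq\lambda^{20d}n$.

For the second case, put $\Delta=\diag m$. Differentiating $\theta$ gives $(I+\Delta)\,d\theta=(I-\Delta E)\,dp$. Multiplying on the left by $\one^\top$ gives $(\one+m)^\top d\theta=df$. So the function $\log\LL e^{\theta^\top z}=\lambda f$ has gradient $\lambda(\one+m)$ with respect to $\theta$. Its Hessian is $\lambda\Sigma(I-\Delta E)^{-1}(I+\Delta)=\lambda\Sigma+\lambda\Sigma(I-\Delta E)^{-1}\Delta\Sigma$. Consequently
\begin{equation}\label{eq:hessian}
\LL[(F-\bar F)e_p]=\lambda^2m^\top Wm+\lambda\tr(X\Delta),\qquad X=\Sigma W\Sigma(I-\Delta E)^{-1}.
\end{equation}
By Lemma~\ref{lem:product} with $S=\emptyset$, the series $\LL[(F-\bar F)e_pe_{p'}]$ is $\GG$ times \eqref{eq:hessian}, with $m$ replaced by $m+v$, where $v=m'+\Sigma s$. Here $\|m^\top\|+\|v\|\leq3\lambda^2$. After the replacement, $\|\Delta\|\leq3\lambda^2$ and $\|X\|\leq2B\lambda^{-2}$. The diagonal part $X_0$ of $X$ has $\|X_0\|\leq\|X\|$, so
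\[
\|\tr(X\Delta)\|=\|m^\top X_0\one+\one^\top X_0v\|\leq6B\sqrt n.
\]
Also $\|m\|,\|v^\top\|\leq\sqrt n$ by \eqref{eq:basic}, since $m=\diag(m)\one$ and $v^\top=\one^\top\diag(v)$. This gives $\|m^\top Wm+2m^\top Wv+v^\top Wv\|\leq4B\sqrt n$. The whole series thus has norm at most $B\sqrt n$, and \eqref{eq:convert} finishes the proof.
\end{proof}

\subsection{Guarantee for the pseudo-signal}

\begin{theorem}[Lifting]\label{thm:lift}
Let $\Sigma$ be a $(D,\lambda)$-admissible $n\times n$ matrix. The functional $\pE$ on functions of $\xi\in\{0,\pm1\}^n$ satisfies $\pE1=1$. For every polynomial $q$ of degree at most $D$ and every symmetric matrix $W$, it satisfies $\pE q^2\geq0$ and
\[
\Big|\pE\big[\big(\xi^\top W\xi-2\lambda\tr(W\Sigma)\big)q^2\big]\Big|\leq\lambda^{5/4}n\|W\|\,\pE q^2 .
\]
\end{theorem}

With $W=I$, this says that $\xi$ appears to have about $2\lambda n$ nonzero entries.

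\begin{proof}
\emph{Positivity.} Write $\psi_a=\psi(z_a)$, $\eta_a=b_a-\psi_a$ and $\sigma_a=\psi_a(1-\psi_a)$. Let $\eta_S$ and $\sigma_S$ be the products over $a\in S$. Give each $z_a$ weight $1$ and each $b_a$ weight $r$. A polynomial $q(z,b)$ of weighted degree at most $r(D+1)$ can be written as $q=\sum_{|S|\leq D+1}q_S(z)\eta_S$, with $\deg q_S\leq r(D+1)$. From $\eta_a^2=\sigma_a+(1-2\psi_a)\eta_a$ we get, for any polynomial $F(z)$,
\begin{equation}\label{eq:parseval}
\hE[Fq^2]=\sum_S\LL[F\sigma_Sq_S^2].
\end{equation}
Let $g$ be a product of at most $D+2$ factors $\sigma_a$, with repetitions allowed. By \eqref{eq:psi}, Proposition~\ref{prop:poisson}(a) applies with $g_-=(\lambda^2/2)^{D+2}\geq\lambda^{6D}$. So
\begin{equation}\label{eq:margin}
\LL[gh^2]\geq\lambda^{7D}|h|^2\qquad\text{whenever }\deg h\leq d.
\end{equation}
In particular $\hE q^2\geq\lambda^{7D}\sum_S|q_S|^2\geq0$.

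\emph{Concentration in $z$.} From now on $q$ is a polynomial of degree at most $D$ in $\xi$, so only sets with $|S|\leq D$ occur. Proposition~\ref{prop:poisson}(a), used with $g=1$ and with $g=\sigma_S^2$, gives $|\sigma_Sq_S|\leq2|q_S|$. For $F$ as in Proposition~\ref{prop:poisson}(b), now in $2n$ variables, \eqref{eq:parseval} gives
\begin{equation}\label{eq:transfer}
|\hE[(F-\bar F)q^2]|\leq4B\lambda^dn\sum_S|q_S|^2\leq B\lambda^3n\,\hE q^2 .
\end{equation}

\emph{The bits are close to the counts.} Applying \eqref{eq:parseval} to $\eta_aq$ gives
\[
\hE[\eta_a^2q^2]=\sum_{S\not\ni a}\LL\Big[\sigma_{S\cup a}\Big(\sigma_aq_{S\cup a}^2+\big(q_S+(1-2\psi_a)q_{S\cup a}\big)^2\Big)\Big].
\]
Since $(1-2\psi_a)^2=1-4\sigma_a$, the inner parenthesis equals
\[
2q_S^2+2q_{S\cup a}^2-7\sigma_aq_{S\cup a}^2-\big(q_S-(1-2\psi_a)q_{S\cup a}\big)^2 .
\]
By \eqref{eq:margin}, dropping the last two terms can only increase the sum. Summing over $a$, and using \eqref{eq:margin} again,
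\[
\hE[\|\eta\|^2q^2]\leq2\,\hE\Big[\sum_a\sigma_aq^2\Big]+2D\,\hE q^2 .
\]
Let $\phi(u)=4\psi(u)(1-\psi(u))+2(\psi(u)-u)^2$. The polynomial $2\eta_a^2+2(\psi_a-z_a)^2-(b_a-z_a)^2$ is a square, so
\[
\hE[\|b-z\|^2q^2]\leq\hE\Big[\sum_a\phi(z_a)q^2\Big]+4D\,\hE q^2 .
\]
We have $|\phi|\leq3d^2$ on $\{0,\dots,d\}$, and hence $|\phi(j)|\leq3d^2\,3^j$ for all $j\geq0$. Also $\phi(0),\phi(1)\leq5\lambda^2$. So the Poisson mean of $\phi$ is $\mathcal{O}(d^2\lambda^2)$, and \eqref{eq:transfer} gives
\begin{equation}\label{eq:close}
\hE[\|b-z\|^2q^2]\leq\mathcal{O}(d^2\lambda^2n)\,\hE q^2 .
\end{equation}

\emph{Conclusion.} Put $\zeta=\sqrt2Jz=\sqrt2J(z-\lambda\one)$. As $J(I+J^\top EJ)J^\top=\Sigma$, \eqref{eq:transfer} gives
\[
|\hE[(\zeta^\top W\zeta-2\lambda\tr(W\Sigma))q^2]|\leq2\|W\|\lambda^3n\,\hE q^2.
\]
In particular $\hE[\|\zeta\|^2q^2]\leq3\lambda n\,\hE q^2$. The form $(u,v)\mapsto\hE[u^\top v\,q^2]$ is positive semidefinite on vectors of linear functions of $(z,b)$. Constant matrices act on it with at most their operator norm. Apply Cauchy--Schwarz and \eqref{eq:close} to $\xi^\top W\xi-\zeta^\top W\zeta=(\xi-\zeta)^\top W(\xi+\zeta)$. This shows that replacing $\zeta$ by $\xi$ costs at most $\mathcal{O}(d\lambda^{3/2}n)\|W\|\,\hE q^2$. Since $d^4\lambda$ is small, the theorem follows.
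\end{proof}

Below, $F\lesssim F'$ means that $\pE[(F'-F)q^2]\geq0$ for all $q$ of the degree required by Lemma~\ref{lem:dual}.

\subsection{Main Theorem -- Restricted isometries}

\begin{theorem}\label{thm:rip}
There is an absolute constant $c>0$ with the following property. Let $1\leq k\leq M$ and $0<\alpha\leq\beta$, and put $\kappa=\beta/\alpha$. Suppose $\Phi=\{\varphi_i\}_{i=1}^N\subseteq\F^M$ satisfies
\[
\alpha\|x\|^2\leq\|\Phi^*x\|^2\leq\beta\|x\|^2\qquad\text{for all $k$-sparse }x.
\]
If either the lower bound $\alpha$ or the upper bound $\beta$ has a degree-$D$ certificate, then
\[
N\geq\frac k{\kappa D}\,\min\Big\{k,\frac Mk\Big\}^{c/D^2}.
\]
\end{theorem}

\begin{proof}
Scale so that $\beta=1$. We use only real signals. By stacking real and imaginary parts, we may replace $\Phi^*$ by a real matrix $A$ with at most $2N$ rows. Its columns have squared norms in $[1/\kappa,1]$.

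Since $\alpha>0$ we have $N\geq k$, so $L=\kappa DN/k\geq D$. Let $\lambda=L^{-C_1}$ for a large absolute constant $C_1$. Let $\mu=L^{-\mathcal{O}(D^2)}$ be the parameter of Section~\ref{sec:construction} for degree $6D$. Suppose the conclusion fails, so that $\min\{k,M/k\}>L^{D^2/c}$. For small enough $c$ we then have $\min\{k,M/k\}\geq\mu^{-3}$.

\emph{Choosing columns.} If $\|v\|\leq1$, at most $\mu^{-2}$ columns of $A$ have inner product with $v$ larger than $\mu$ in modulus. Otherwise, some $\lceil\mu^{-2}\rceil\leq k$ columns would form a matrix of norm greater than $1$.

Sample $n_0=\lceil100\kappa^2\rceil N$ columns $A_1,\dots,A_{n_0}$ independently and uniformly, and let $G$ be their Gram matrix. Note that $n_0\leq101L^2k$. Put
\[
Q=G(I+G)^{-1},\qquad\text{so that}\qquad Q_{ab}=A_b^\top\Big(I+\sum_lA_lA_l^\top\Big)^{-1}A_a.
\]
For $a\neq b$, the Sherman--Morrison formula gives $|Q_{ab}|\leq|A_b^\top v|$, where $v=(I+\sum_{l\neq b}A_lA_l^\top)^{-1}A_a$. This vector has norm at most $1$ and is independent of $A_b$.

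Call $a$ \emph{bad} if some $b\neq a$ samples the same column, or has $|G_{ab}|>\mu$, or has $|Q_{ab}|>\mu$. The probability that $a$ is bad is at most $3n_0\mu^{-2}/M\leq\delta$, where $\delta=1/(100\kappa)$. Fix a sample with at most $\delta n_0$ bad indices. Let $S$ be the set of the other indices, and put $n=|S|\geq0.99\,n_0\geq1/\mu$. The columns in $S$ are distinct. Splitting them into groups of at most $k$ shows that $\|G_{SS}\|\leq\lceil n/k\rceil\leq102L^2$.

\emph{A covariance against the upper bound.} Write $\diag G$ for the diagonal part of $G$, and let $\Sigma^+=I+\frac12(G-\diag G)_{SS}$. Its spectrum lies in $[\frac12,52L^2]$, so it is admissible. Since $G_{SS}$ has rank at most $2N$,
\[
\tr(G_{SS}\Sigma^+)\geq\tfrac12\tr(G_{SS}^2)\geq\frac{(n/\kappa)^2}{4N}\geq4n .
\]

\emph{A covariance against the lower bound.} Let $\Sigma^0=I-(1-\delta)(Q-\diag Q)$. Its spectrum lies in $[\delta,2]$, so $\Sigma^-=\Sigma^0_{SS}$ is admissible. From $G(I-Q)=Q$ and $\tr Q\leq2N$,
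\[
\tr(G\Sigma^0)\leq\delta n_0+2\tr Q\leq5\delta n_0 .
\]
Take a centered random vector $g$ with covariance $\Sigma^0$, and average the inequality
\[
\Big\|\sum_{a\in S}g_aA_a\Big\|^2\leq2\Big\|\sum_ag_aA_a\Big\|^2+2\Big\|\sum_{a\notin S}g_aA_a\Big\|^2 .
\]
This gives $\tr(G_{SS}\Sigma^-)\leq10\delta n_0+4\delta n_0\leq n/(4\kappa)$.

\emph{Lifting.} Apply Theorem~\ref{thm:lift} with degree $6D$ to $\Sigma^+$ or to $\Sigma^-$. Let $x$ equal $\xi$ on the columns in $S$ and zero elsewhere, and let $w_a=x_a^2$. For large $C_1$ we have $3\lambda n\leq k$ and $\lambda^{1/4}\|G_{SS}\|\leq1/(2\kappa)$. Taking $W=I$ gives
\[
\lambda n\lesssim\|x\|^2=\sum_aw_a\lesssim3\lambda n\leq k.
\]
Now take $W=G_{SS}$. For $\Sigma^+$ we get $\|x\|^2\lesssim7\lambda n\lesssim\|Ax\|^2$. For $\Sigma^-$ we get $\|Ax\|^2\lesssim\lambda n/\kappa\lesssim\alpha\|x\|^2$. By Lemma~\ref{lem:dual} with $\ell=2$, neither certificate exists.
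\end{proof}

\begin{corollary}\label{cor:degree}
Fix $\gamma,a>0$. In the setting of Theorem~\ref{thm:rip}, suppose that $M^\gamma\leq k\leq M^{1-\gamma}$ and $\kappa N\leq k\log^aM$. Then a certificate for either bound has degree $\Omega\big(\sqrt{\log M/\log\log M}\big)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:rip} gives $c\gamma\log M\leq D^2(\log D+a\log\log M)$.
\end{proof}

A certificate for the erasure robust RIP of~\cite{BM} becomes an RIP certificate once an erasure pattern is substituted into it. So in the range of Corollary~\ref{cor:degree}, no choice of the $\mathcal{O}(k\log M)$ vertex measurements in that design has a constant-degree certificate of this property.

\subsection{Main Theorem -- Erasures and phase retrieval}

When $N=\mathcal{O}(M)$, there is no room to subsample, and the design may have large correlations at many scales. We therefore factor the desired covariance. One factor is a sparse matrix, which maps sparse vectors to sparse vectors. The other is admissible, and is handled by Theorem~\ref{thm:lift}.

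\begin{lemma}[Factorization]\label{lem:factor}
Let $R\geq1$ and $0<\delta\leq1/(90R)$. Let $P_\nu$ be real orthogonal projections of sizes $n_\nu\to\infty$, with $\tr P_\nu\geq n_\nu/(2R)$. Then there is an integer $s$ with the following property. For every $\mu>0$, there are infinitely many $\nu$ for which one can find real $n_\nu\times n_\nu$ matrices $U$ and $\Sigma=\Sigma^\top$ such that:
\begin{enumerate}
\item[(i)] $\|U\|\leq s$, and $U$ has at most $s$ nonzero entries in each row and column;
\item[(ii)] $\Sigma$ has spectrum in $[\delta/2,2/\delta]$, and all entries of $\Sigma-I$ have modulus at most $\mu$;
\item[(iii)] $\tr((I-P_\nu)U\Sigma U^\top)\leq4\delta n_\nu$ and $\tr(P_\nu U\Sigma U^\top)\geq n_\nu/(8R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two standard facts; see~\cite[Section 1.5 and Appendix A]{BO}. Fix a free ultrafilter $\omega$. For a norm-bounded sequence $Y=(Y_\nu)$ of complex matrices, put $\tau(Y)=\lim_\omega\tr(Y_\nu)/n_\nu$ and $\|Y\|_2^2=\tau(Y^*Y)$. First, these sequences, modulo those with $\|Y\|_2=0$, form a von Neumann algebra with faithful normal trace $\tau$. Second, each unital von Neumann subalgebra $\mathcal{N}$ is the range of a conditional expectation $\mathcal{E}$. This is a positive, unital, trace-preserving map with $\mathcal{E}(Z_1YZ_2)=Z_1\mathcal{E}(Y)Z_2$ for $Z_1,Z_2\in\mathcal{N}$.

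Let $\mathcal{A}$ consist of the bounded sequences with a bounded number of nonzero entries in each row and column. It is a unital $*$-algebra, so it is $\|\cdot\|_2$-dense in the von Neumann algebra $\mathcal{N}$ that it generates. With $P=(P_\nu)$, define
\[
Z=\mathcal{E}(P+\delta I),\qquad Y=Z^{-1/2}(P+\delta I)Z^{-1/2}.
\]
The spectrum of $Z$ lies in $[\delta,1+\delta]$, that of $Y$ lies in $[\delta/2,2/\delta]$, and $\mathcal{E}(Y)=I$. Entrywise conjugation preserves $P$ and $\mathcal{N}$, so it fixes $Z$ and $Y$. By taking real parts and truncating eigenvalues, we can represent $Y$ by real symmetric matrices $Y_\nu$ with spectrum in $[\delta/2,2/\delta]$.

Choose a real $U\in\mathcal{A}$ with $\|U-Z^{1/2}\|_2\leq\delta/2$. This fixes $s$. We have $\|(U-Z^{1/2})Y^{1/2}\|_2\leq\sqrt{\delta/2}$ and $Z^{1/2}YZ^{1/2}=P+\delta I$. Therefore
\begin{equation}\label{eq:traces}
\begin{aligned}
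\|(I-P)UY^{1/2}\|_2&\leq\sqrt\delta+\sqrt{\delta/2}<2\sqrt\delta,\\
\|PUY^{1/2}\|_2&\geq(2R)^{-1/2}-\sqrt{\delta/2}>(8R)^{-1/2}.
\end{aligned}
\end{equation}

Now fix $\mu$. Let $F_\nu$ keep the entries of $Y_\nu-I$ of modulus greater than $\mu$, with zeros elsewhere. The rows of $Y_\nu-I$ have bounded Euclidean norm, so $F\in\mathcal{A}$. Hence
\[
\|F\|_2^2=\tau(F(Y-I))=\tau(F\,\mathcal{E}(Y-I))=0.
\]
Thus $F_\nu$ has $o(n_\nu)$ nonzero entries along $\omega$. Form $\Sigma_\nu$ from $Y_\nu$ by replacing the rows and columns that contain these entries with those of the identity. Then (ii) holds. The difference $\Sigma_\nu-Y_\nu$ has bounded norm and rank $o(n_\nu)$, so $(\Sigma_\nu)$ also represents $Y$. By \eqref{eq:traces}, (iii) holds for all $\nu$ in a set belonging to $\omega$.
\end{proof}

\begin{theorem}\label{thm:erasure}
For every $D\geq2$, $R\geq1$ and $\varepsilon\in(0,1)$, there is $M_0$ with the following property. If $M\geq M_0$ and $\Phi$ is any system of $N\leq RM$ vectors in $\F^M$, then \eqref{eq:erase} has no degree-$D$ refutation.
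\end{theorem}

\begin{proof}
Suppose there is a sequence of systems with $M\to\infty$, each with such a refutation. Then \eqref{eq:erase} is infeasible, so $\Phi^*$ is injective. Scale so that $B_\Phi=1$. Let $V$ be the span of the eigenvectors of $\Phi\Phi^*$ with eigenvalue at most $2$. By Markov's inequality, $\dim V\geq M/2$. Identify $\F^N$ with $\R^n$, where $n=N$ or $n=2N$. The orthogonal projection $P$ onto $\Phi^*V$ has $\tr P\geq n/(2R)$.

Apply Lemma~\ref{lem:factor} with $\delta=\varepsilon/(90R)$ to obtain $s$. Put $\ell=4s$ and $D'=3\ell D+\ell+1$. Choose $\lambda$ small in terms of $D'$, $s$ and $\delta$, and let $\mu$ be the parameter of Section~\ref{sec:construction} for $(D',\lambda)$. Finally, pick a member of the sequence with $n\geq1/\mu$ for which the lemma supplies $U$ and $\Sigma$. Then $\Sigma$ is $(D',\lambda)$-admissible, and Theorem~\ref{thm:lift} gives
\begin{equation}\label{eq:three}
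\|\xi\|^2\lesssim3\lambda n,\qquad\|(I-P)U\xi\|^2\lesssim9\delta\lambda n,\qquad\frac{\lambda n}{5R}\lesssim\|PU\xi\|^2 .
\end{equation}

Let $x(\xi)\in V$ be the solution of $\Phi^*x=PU\xi$. Let $\Gamma_i$ index the variables on which the $i$th coordinate of $U\xi\in\F^N$ depends, so that $|\Gamma_i|\leq2s$. Put
\[
w_i(\xi)=1-\prod_{a\in\Gamma_i}(1-\xi_a^2).
\]
These maps have degree at most $\ell$, and $w_i^2=w_i$. We check the remaining hypotheses of Lemma~\ref{lem:dual}.

The quadratic form $2\|x\|^2-\|PU\xi\|^2$ is positive semidefinite, so $\lambda n/(10R)\lesssim\|x\|^2$.

The function $\sum_{a\in\Gamma_i}\xi_a^2-w_i$ is nonnegative and depends on at most $2s$ ternary variables. It is therefore the square of a function of degree at most $\ell$. Each $a$ lies in at most $s$ of the sets $\Gamma_i$, so
\[
\sum_iw_i\lesssim s\|\xi\|^2\lesssim3s\lambda n\leq\varepsilon N.
\]

Lastly, $(1-w_i)(U\xi)_i=0$. Together with \eqref{eq:three}, this gives
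\[
\sum_i(1-w_i)|\langle x,\varphi_i\rangle|^2=\|(I-P)U\xi\|^2-\sum_i\big|w_i((I-P)U\xi)_i\big|^2\lesssim9\delta\lambda n\lesssim\varepsilon\|x\|^2 .
\]
Lemma~\ref{lem:dual} now contradicts the existence of a refutation.
\end{proof}

\begin{corollary}\label{cor:pr}
For every $D\geq2$, $R\geq1$ and $\varepsilon\in(0,1)$, the following hold for all sufficiently large $M$ and all $N\leq RM$.
\begin{enumerate}
\item[(a)] For every system of $N$ vectors in $\F^M$, the phase retrieval system \eqref{eq:pr} has no degree-$D$ refutation.
\item[(b)] For every $M$-dimensional subspace of $\R^N$, the system \eqref{eq:kashin} has no degree-$D$ refutation.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) If $B_\Phi=0$, the system is feasible. Otherwise scale so that $B_\Phi=1$, and define $V$ as in the previous proof.

There is a unit vector $u\in V$ whose coefficients $u_i=\langle u,\varphi_i\rangle$ satisfy $|u_i|^2\leq4/M$. This is clear if $\Phi^*$ has a kernel. If it does not, take an extreme point of $\Phi^*V\cap[-1,1]^n$. At least $\dim_\R V$ of its real coordinates equal $\pm1$. Since $\|\Phi^*v\|^2\leq2\|v\|^2$ on $V$, its normalized preimage has the required property.

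Let $\Phi'$ be the projection of $\Phi$ onto $V'=V\cap u^\perp$. Then $N\leq3R\dim V'$ and $B_{\Phi'}\leq2$. Let $(v,w)$ be the unknowns of \eqref{eq:erase} for $\Phi'$, with a parameter $\varepsilon'$ in place of $\varepsilon$, and write $v_i=\langle v,\varphi_i\rangle$. With $\Lambda=8/\varepsilon$, substitute into \eqref{eq:pr} the polynomials $x=(u+v)/\sqrt2$, $x'=(u-v)/\sqrt2$ and
\[
t_i=w_i\big(\Lambda|u_i|^2+\Lambda^{-1}|v_i|^2\big)+(1-w_i)\big(\Lambda^{-1}|u_i|^2+\Lambda|v_i|^2\big).
\]
The equations of \eqref{eq:pr} become multiples of $\|v\|^2-1$. The difference of intensities becomes $2\,\mathrm{Re}(u_i\bar v_i)$, and $t_i\pm2\,\mathrm{Re}(u_i\bar v_i)$ is a sum of squares modulo $w_i^2=w_i$. Furthermore,
\[
\sum_it_i\leq\frac{4\Lambda}M\sum_iw_i+\frac4\Lambda+\Lambda\sum_i(1-w_i)|v_i|^2\leq\frac\varepsilon2+(4R+2)\Lambda\varepsilon'.
\]
Modulo the equations, the slack in the first step is a sum of squares of degree at most $4$. The second step is a nonnegative combination of the inequalities of \eqref{eq:erase}. For $\varepsilon'=\varepsilon/((8R+4)\Lambda)$, the right-hand side equals $\varepsilon$. So a degree-$D$ refutation of \eqref{eq:pr} gives a refutation of \eqref{eq:erase} for $\Phi'$ of degree $\mathcal{O}(D)$. Theorem~\ref{thm:erasure} excludes this.

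(b) Let $\Phi^*$ be an isometry from $\R^M$ onto $X$, so that $B_\Phi=1$. Let $(v,w)$ be the unknowns of \eqref{eq:erase} for $\Phi$ with parameter $\varepsilon'$. Define $t_i$ as in (a), using the constants $u_i=N^{-1/2}$. The same derivations give $t_i\geq\pm2v_i/\sqrt N$ and $\sum_it_i\leq\varepsilon$. Substitute $\Phi^*v$ and $\sqrt N\,t_i/2$ for the unknowns of \eqref{eq:kashin}, and conclude as before.
\end{proof}

\section{Conclusion and Future Work}

Random designs give restricted isometries with logarithmic oversampling, and stable phase retrieval with constant redundancy. We have shown that, in the encodings of Section~\ref{sec:sos} and the parameter ranges above, constant-degree SoS cannot confirm these properties for any design. This gives an unconditional form to the two difficulties raised in~\cite{BM}. It does not rule out deterministic constructions. It does show that the proof of such a construction must contain a step that cannot be carried out in constant-degree SoS.

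We do not expect the exponent $c/D^2$ in Theorem~\ref{thm:rip} to be sharp. It would be interesting to know whether it can be replaced by an absolute constant, and how the true limit compares with the exponent $2/3$ of~\cite{KM}. Theorem~\ref{thm:erasure} is proved by compactness and gives no rate, so the best certifiable stability constant for $N=\mathcal{O}(M)$ remains to be found. Finally, Theorem~\ref{thm:rip} assumes a two-sided isometry. It leaves open what can be certified for designs that satisfy only a null space property.

\begin{thebibliography}{99}\small

\bibitem{CL} Cand\`es, E.~J. and Li, X., ``Solving quadratic equations via PhaseLift when there are about as many equations as unknowns,'' \emph{Found. Comput. Math.} \textbf{14} (2014).

\bibitem{EM} Eldar, Y.~C. and Mendelson, S., ``Phase retrieval: Stability and recovery guarantees,'' \emph{Appl. Comput. Harmon. Anal.} \textbf{36} (2014).

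\bibitem{BM} Bandeira, A.~S. and Mixon, D.~G., ``Near-optimal phase retrieval of sparse vectors,'' \emph{Wavelets and Sparsity XV, Proc. SPIE} (2013), arXiv:1308.0143.

\bibitem{ABFM} Alexeev, B., Bandeira, A.~S., Fickus, M., and Mixon, D.~G., ``Phase retrieval with polarization,'' \emph{SIAM J. Imaging Sci.} \textbf{7} (2014).

\bibitem{IVW} Iwen, M., Viswanathan, A., and Wang, Y., ``Robust sparse phase retrieval made easy,'' \emph{Appl. Comput. Harmon. Anal.} \textbf{42} (2017).

\bibitem{Lasserre} Lasserre, J.~B., ``Global optimization with polynomials and the problem of moments,'' \emph{SIAM J. Optim.} \textbf{11} (2001).

\bibitem{Parrilo} Parrilo, P.~A., ``Semidefinite programming relaxations for semialgebraic problems,'' \emph{Math. Program.} \textbf{96} (2003).

\bibitem{BS} Barak, B. and Steurer, D., ``Sum-of-squares proofs and the quest toward optimal algorithms,'' \emph{Proc. ICM} (2014).

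\bibitem{BDMS} Bandeira, A.~S., Dobriban, E., Mixon, D.~G., and Sawin, W.~F., ``Certifying the restricted isometry property is hard,'' \emph{IEEE Trans. Inform. Theory} \textbf{59} (2013).

\bibitem{Weed} Weed, J., ``Approximately certifying the restricted isometry property is hard,'' arXiv:1704.00468 (2017).

\bibitem{WBP} Wang, T., Berthet, Q., and Plan, Y., ``Average-case hardness of RIP certification,'' arXiv:1605.09646 (2016).

\bibitem{DKWB} Ding, Y., Kunisky, D., Wein, A.~S., and Bandeira, A.~S., ``The average-case time complexity of certifying the restricted isometry property,'' arXiv:2005.11270 (2020).

\bibitem{GJJPR} Ghosh, M., Jeronimo, F.~G., Jones, C., Potechin, A., and Rajendran, G., ``Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes,'' \emph{Proc. FOCS} (2020).

\bibitem{PR} Potechin, A. and Rajendran, G., ``Sub-exponential time sum-of-squares lower bounds for principal components analysis,'' \emph{Proc. NeurIPS} (2022).

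\bibitem{BDFKK} Bourgain, J., Dilworth, S., Ford, K., Konyagin, S., and Kutzarova, D., ``Explicit constructions of RIP matrices and related problems,'' \emph{Duke Math. J.} \textbf{159} (2011).

\bibitem{KM} K\"ummerle, C. and Mixon, D.~G., ``Explicit restricted isometries with $k=m^{2/3-o(1)}$,'' arXiv:2611.14475 (2026).

\bibitem{Indyk} Indyk, P., ``Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$,'' \emph{Proc. STOC} (2007).

\bibitem{GLR} Guruswami, V., Lee, J.~R., and Razborov, A., ``Almost Euclidean subspaces of $\ell_1^N$ via expander codes,'' \emph{Combinatorica} \textbf{30} (2010).

\bibitem{Kashin} Kashin, B.~S., ``Diameters of some finite-dimensional sets and classes of smooth functions,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.} \textbf{41} (1977).

\bibitem{BFMW} Bandeira, A.~S., Fickus, M., Mixon, D.~G., and Wong, P., ``The road to deterministic matrices with the restricted isometry property,'' \emph{J. Fourier Anal. Appl.} \textbf{19} (2013).

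\bibitem{JN} Juditsky, A. and Nemirovski, A., ``On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization,'' \emph{Math. Program.} \textbf{127} (2011).

\bibitem{MRX} Mohanty, S., Raghavendra, P., and Xu, J., ``Lifting sum-of-squares lower bounds: degree-2 to degree-4,'' \emph{Proc. STOC} (2020).

\bibitem{KB} Kunisky, D. and Bandeira, A.~S., ``A tight degree 4 sum-of-squares lower bound for the Sherrington--Kirkpatrick Hamiltonian,'' \emph{Math. Program.} \textbf{190} (2021).

\bibitem{Kunisky} Kunisky, D., ``Positivity-preserving extensions of sum-of-squares pseudomoments,'' arXiv:2009.07269 (2020).

\bibitem{FM} Fickus, M. and Mixon, D.~G., ``Numerically erasure-robust frames,'' \emph{Linear Algebra Appl.} \textbf{437} (2012).

\bibitem{Pisier} Pisier, G., \emph{Introduction to Operator Space Theory}, Cambridge University Press (2003).

\bibitem{BO} Brown, N.~P. and Ozawa, N., \emph{$C^*$-Algebras and Finite-Dimensional Approximations}, American Mathematical Society (2008).

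\end{thebibliography}

\end{document}
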